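# THE SIZE OF POLYNOMIAL CHARACTERIZATIONS OF Q-MATRICES

Claude

*Autonomous unpublished manuscript*

If the signs of some polynomials decide whether a matrix of order $n$ is a Q-matrix, even for almost all matrices only, then their degrees add up to $2^{\Omega(n^2)}$. A sum of $2^{O(n^2)}$ is enough. Under the exponential time hypothesis, testing for a Q-matrix takes time $2^{\Theta(n^2)}$ on integer matrices with entries $O(n)$, even when no principal submatrix is singular.

Linear complementarity, Q-matrix, complementary cones, degeneracy, perturbation, lower bounds

## 1. Characterizing Q-matrices

Let $M$ be a real square matrix of order $n$, and let $q\in\mathbf R^n$. The linear complementarity problem is to find $w,X$ satisfying

$$w=q+MX,\qquad w\ge0,\quad X\ge0,\quad w^{\mathrm T}X=0. \tag{1}$$

$M$ is a *Q-matrix* if (1) has a solution for every $q$. It is a *$Q_0$-matrix* if (1) has a solution whenever its linear constraints are feasible [7,17]. Choosing the $j$th column of either $I$ or $-M$, for each $j$, gives a *complementary set* of columns. Thus $M$ is a Q-matrix iff the $2^n$ cones spanned by these sets cover $\mathbf R^n$.

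Two other questions about complementary sets are settled by the principal minors. The sets are all linearly independent iff no principal minor vanishes. Chandrasekaran, Kabadi and Murty [5] proved that detecting a vanishing one is NP-complete. Problem (1) has exactly one solution for every $q$ iff all principal minors are positive [17,20], and this property is co-NP-complete [8]. Each property is hard to test, yet each is characterized by the signs of $2^n$ determinants.

A comparable characterization of Q-matrices has been sought for more than fifty years. Characterizations are known within special classes [1,19] and for $n\le3$ [11,13]. Kelly and Watson [15] showed that a small perturbation can destroy the Q-property even when no principal minor vanishes. Morris [16] showed that the signs of all the minors do not determine it. Finite tests for general matrices are given in [9,18].

Say that polynomials $P_1,\dots,P_s$ in the entries of $M$ *characterize* a property if their signs at $M$ determine whether $M$ has it. The rule that combines the signs may be arbitrary. The *size* of the characterization is $\sum_i\deg P_i$. All the minors together have size at most $n4^n$. We prove the following for both Q-matrices and $Q_0$-matrices.

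* The least size of a characterization is $2^{\Theta(n^2)}$. The lower bound uses no complexity hypothesis, and holds even if a set of matrices of measure zero may be misclassified (Corollary 1 and Theorem 3).
* Under the exponential time hypothesis, the time needed for testing is $2^{\Theta(n^2)}$, up to a polynomial in the input length (Theorems 2 and 3).

So no list of $2^{O(n)}$ determinantal conditions of degree $2^{O(n)}$ can characterize these classes. Degeneracy in a linear program disappears under a small perturbation, but this obstruction persists.

We know of no earlier lower bounds of this order. For the related problem of surjectivity of piecewise linear networks, NP-completeness and $\Pi_2^p$-completeness results appear in [12,21]. Completeness alone does not exclude a characterization of size $2^{O(n)}$, as the two examples above show.

Our matrix extends the bordered matrix of [5, Section 3]. It uses the familiar representations of binary choices [6] and of piecewise linear functions [10] by complementarity. Packing many Boolean variables into one coordinate is borrowed from lower bounds for covering by boxes [4]. The main difficulty is that the construction must work for every $q$, so that it cannot rely on any constant term.

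## 2. Switched covering problem

A *description of length $N$* of a set of 0–1 vectors is a system of at most $N$ linear inequalities with integer data, in at most $N$ binary variables, whose solution set projects onto the given set.

The union of two such sets has a description of length $O(N)$, as in [2]. Take binary variables $y_1,y_2$ with $y_1+y_2=1$. Multiply the right-hand side of the $i$th system by $y_i$, bound its variables by $y_i$, and add the two projected vectors.

Let $A=(a_{ji})$ be a $p\times m$ integer matrix, with $p,m\ge1$. Let $Z\subseteq\{0,1\}^m\times\{0,1\}^p$ have a description of length $N$. For $(z,\alpha)\in Z$ define

$$K(z,\alpha)=\Big\{u\in\mathbf R^m:\ \sum_i a_{ji}z_iu_i\le0\ \text{ whenever }\alpha_j=1\Big\}. \tag{2}$$

Here $z$ switches variables on and off, and $\alpha$ selects rows. The *switched covering problem* asks whether these cones cover $\mathbf R^m$. A point in none of them is *uncovered*.

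**Lemma 1.** *From an instance of length $N$ one can construct, in polynomial time, an integer matrix $M$ of order $O(N)$ and a linear map $q\mapsto u(q)$ with the following properties.*

(i) *If (1) has no solution, then $u(q)$ is uncovered.*

(ii) *Every uncovered point has a positive multiple $u(q)$ for which (1) has no solution.*

(iii) *All principal minors of $M$ are odd, and $MX>0$ for some $X\ge0$.*

(iv) *For a fixed description of $Z$, $M$ is an affine function of $A$. No entry of $M$ exceeds, in absolute value, both $4p+4$ and the absolute values of all the numbers in the instance.*

*In particular, $M$ is a Q-matrix iff it is a $Q_0$-matrix iff the cones (2) cover $\mathbf R^m$.*

**Proof.** *Patterns.* Let $Z^*$ consist of the triples $(z,\alpha,0)$ with $(z,\alpha)\in Z$, and the triples $(0,0,\beta)$ with $\beta$ a unit vector in $\mathbf R^p$. Take a description of $Z^*$ and modify it as follows.

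1. Rename $z$ as $\hat z$.
2. Multiply the right-hand side by a new binary variable $y$, and bound every variable by $y$.
3. Add binary variables $z_i$ with $|z_i-\hat z_i|\le1-y$.
4. Give every variable a twin, constrained to be equal to it. The twin of $z_i$ is $z_i'$.

Write the resulting system as $B\xi\le d$, $\xi\in\{0,1\}^J$. Its length is $O(N)$. Any $\xi\in\{0,1\}^J$ is called a *pattern*.

A feasible pattern with $y=1$ is *marked*. The triples $(z,\alpha,\beta)$ of the marked patterns are exactly the members of $Z^*$. A feasible pattern with $y=0$ is *plain*. In it $z=z'$ is arbitrary and everything else is zero. Changing one component of a feasible pattern makes it infeasible.

*The matrix.* We list the components of $X$ together with their rows in (1). The first is $t$, whose row is given last. Next come variables $x_i$ for $i\in J\cup\{*\}$, with rows

$$w_i=q_i+t-x_i. \tag{3}$$

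The remaining variables are *gates*. The notation $v\leftarrow F$, where $F$ is a linear form in earlier variables, means that the row of $v$ is $w_v=q_v+v-F$. The conditions of (1) in this row say exactly that $v=(F-q_v)^+$, where $a^+=\max(a,0)$. With $x=(x_i:i\in J)$, the gates are

$$\begin{aligned}
&e_r\leftarrow (Bx)_r-d_rt\quad\text{for each row $r$ of $B$},\\
&f\leftarrow t-x_y,\qquad g\leftarrow x_*-x_y,\qquad h_1\leftarrow h,\qquad h_2\leftarrow-h,\\
&v_j\leftarrow L_j-x_{\alpha_j}+x_{\beta_j},\qquad v_j'\leftarrow L_j\qquad(j=1,\dots,p),
\end{aligned}$$

where

$$h=f-2g+(4p+4)\sum_re_r,\qquad L_j=\sum_ia_{ji}(x_{z_i}-x_{z_i'}).$$

The row of $t$ is $w_t=W$, where

$$W=q_t+t-2h_1-2h_2+2E,\qquad E=\sum_jE_j,\qquad E_j=v_j'+x_{\beta_j}-v_j. \tag{4}$$

Put $u_i(q)=q_{z_i}-q_{z_i'}$.

Property (iv) is clear. Modulo 2, $M$ is lower triangular with unit diagonal, so its principal minors are odd. To get $MX>0$, take $t=1$ and all $x_i=0$, and give each gate in turn a value above $F^+$. Then increase $v_1'$ until the row of $t$ is positive. This proves (iii).

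We note for later use that

$$0\le E_j\le x_{\alpha_j}+x_{\beta_j}\quad\text{if }q_{v_j}=q_{v_j'}\text{ and }x_{\alpha_j},x_{\beta_j}\ge0. \tag{5}$$

*Half-lines.* For a pattern $\xi$, a bit $\gamma$ and a real $t$, put

$$x_i=\xi_i(t+q_i)\quad(i\in J),\qquad x_*=\gamma(t+q_*),$$

and evaluate the gates. Call the resulting vector $\Phi(\xi,\gamma,t,q)$. It is Lipschitz and positively homogeneous in $(t,q)$. Every solution of (1) has this form.

Let $t_0$ be the least $t\ge0$ for which $t+q_i\ge0$ for all $i\in J\cup\{*\}$. For $t\ge t_0$, the vector $\Phi$ meets all the conditions of (1) except possibly $W\ge0$ and $tW=0$.

As $t\to\infty$, the ratios $h/t$ and $W/t$ tend to their values at $q=0$, $t=1$. These are as follows.

| pattern | $\lim h/t$ | $\lim W/t$ |
|---|---|---|
| marked | $0$ | $1$ |
| plain | $1-2\gamma$ | $-1$ |
| infeasible | $\ge4p+3$ | $\le-1$ |

Indeed, at $q=0$, $t=1$, a feasible pattern has all $e_r$, $L_j$ and $E_j$ equal to zero. An infeasible one has some $e_r\ge1$, and also $0\le g\le f\le1$ and $E\le2p$.

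*Proof of (i).* Suppose (1) has no solution. Then $W$ has no zero with $t\ge t_0$. On this half-line it is therefore positive for marked patterns and negative for all others.

Consider a marked pattern at $t=t_0$. If $t_0=0$, it gives a solution. If $t_0+q_i=0$ for some $i\in J$, then changing $\xi_i$ gives an infeasible pattern with the same value of $W$. Both are impossible, so $t_0+q_*=0$. Hence, for each pattern, the half-lines for $\gamma=0$ and $\gamma=1$ meet at $t_0$ and form one continuous *line*.

Compare a marked pattern and a plain pattern at the same $(\gamma,t)$. By the table, the difference of their values of $h$ has opposite signs at the two ends of the line. So it vanishes somewhere. At that point the patterns have the same $t,h_1,h_2$, while their values of $W$ have opposite signs. Thus their values of $E$ cannot agree along the whole line.

Suppose $q_{v_j}\le0$ for some $j$. Compare the zero pattern with a marked pattern for $(0,0,\beta)$, where $\beta_j=1$. Both have $v_j-x_{\beta_j}=-q_{v_j}$, and the other terms of $E$ also agree. This is a contradiction. So all $q_{v_j}$ are positive.

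Now suppose $u(q)\in K(z,\alpha)$ for some $(z,\alpha)\in Z$. Compare a marked pattern for $(z,\alpha,0)$ with the plain pattern having the same $z$. Both have $L_j=\sum_ia_{ji}z_iu_i(q)$ throughout, so the $v_j'$ agree. If $\alpha_j=0$, the $v_j$ agree as well. If $\alpha_j=1$, then $L_j\le0$, and $v_j=0$ for both. Again the values of $E$ agree, a contradiction.

*Proof of (ii).* Let $u$ be uncovered. Put $q_*=-1$, $q_{z_i}=u_i$, and $q_i=0$ for the other $i\in J$. Scale $u$ down so that, for every pattern, $(Bx)_r-d_rt$ is within $1/4$ of $t(B\xi-d)_r$.

Choose $0<\delta\le1$ such that every $(z,\alpha)\in Z$ has a row $j$ with $\alpha_j=1$ and $\sum_ia_{ji}z_iu_i\ge2\delta$. Put

$$q_{e_r}=\tfrac14,\quad q_f=1,\quad q_g=q_{h_1}=q_{h_2}=0,\quad q_{v_j}=q_{v_j'}=\delta,\quad q_t=-1-\delta.$$

By (3) for $i=*$, a solution has $t\ge1$, and hence $W=0$. We check that no pattern allows this. For feasible patterns all $e_r$ vanish.

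* *Plain patterns.* Here $|h|=t-1$ and $E=0$, so $W=1-t-\delta<0$.
* *Marked patterns.* Here $h=0$. For a triple $(z,\alpha,0)$, the row chosen above has $E_j=\min(L_j-\delta,t)\ge\delta$. For a triple with $\beta_j=1$, we have $E_j=\delta$. By (5), $W\ge t-1+\delta>0$.
* *Infeasible patterns.* Some $e_r\ge t-\frac12\ge t/2$, and $0\le g\le f\le t$. So $h\ge(2p+1)t$. By (5), $E\le2pt$. Hence $W\le q_t-t<0$.

This proves (ii). Finally, (iii) makes the linear constraints of (1) feasible for every $q$, so the Q- and $Q_0$-properties coincide for $M$. ∎

Any larger order can be obtained by adding idle gates $v\leftarrow0$. This affects neither the proof above nor the next one.

## 3. Perturbation

Call a covering *strict* if every $u\ne0$ satisfies all the inequalities of some cone (2) strictly. Let $M_\kappa$ be obtained from $M$ by subtracting $\kappa\sum_{i\in J}x_i$ from the row of $t$.

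**Lemma 2.** *If the covering is strict, then for every sufficiently small $\kappa>0$, $M_\kappa$ is in the interior of the set of Q-matrices.*

**Proof.** By compactness there is $\mu>0$ such that every $u$ has a pair $(z,\alpha)\in Z$ with

$$\sum_ia_{ji}z_iu_i\le-\mu\|u\|\quad\text{whenever }\alpha_j=1. \tag{6}$$

The constants in $O(\cdot)$ below depend only on $M$. Fix a small $\kappa$, and then take $\varepsilon$ sufficiently small in terms of $M,\kappa,\mu$. Suppose that $\|\Delta\|\le\varepsilon$, and that (1) has no solution for the matrix $M_\kappa+\Delta$ and some $q$.

*Half-lines.* For each $\xi,\gamma$ and each real $t$, the equation

$$X=\Phi(\xi,\gamma,t,q+\Delta X)$$

has a unique solution, by the contraction principle. This solution is Lipschitz in $t$ with constant $O(1)$. Call $q+\Delta X$ its *effective right-hand side*. Put $\rho_i=t+q_i+(\Delta X)_i$ for $i\in J\cup\{*\}$, and let $W$ now denote the perturbed row of $t$. We use two facts.

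(a) Each $\rho_i$ increases with $t$ at rate $1+O(\varepsilon)$.

(b) Fix $t$ and change some components of $(\xi,\gamma)$. Let $S$ be the sum of the original $|\rho_i|$ over the changed components. Then $X$ changes by $O(S)$. The effective right-hand side and all the $\rho_i$ change by $O(\varepsilon S)$.

For (b), note that the change in $\Phi$ at a fixed right-hand side is $O(S)$. So the new solution $X'$ satisfies $\|X'-X\|\le O(S)+O(\varepsilon)\|X'-X\|$.

By (a), the conditions $t\ge0$ and $\rho_i\ge0$ for all $i$ define a half-line. On it, $X$ meets all the conditions of the perturbed problem except possibly those in the row of $t$. The limits in the table change by $O(\kappa+\varepsilon)$. So, as before, $W>0$ on the half-lines of marked patterns and $W<0$ on all others.

A marked half-line cannot begin at $t=0$, since that would give a solution. By (b), it cannot begin with $\rho_i=0$ for $i\in J$. It therefore begins with $\rho_*=0$. So the two half-lines of a marked pattern again form a line. Call their common point the *junction*.

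*Comparison.* Let $\xi$ be marked, and let $\xi^\circ\le\xi$ be plain. Along the line of $\xi$, evaluate $\xi^\circ$ at the same $(\gamma,t)$, and distinguish its quantities by $^\circ$. Let $S$ be the sum of the $x_i$ over the components in which the two patterns differ. Then $S\ge x_y\ge0$. We claim that

$$E-E^\circ>\kappa S/4\quad\text{at some point of the line.} \tag{7}$$

The difference $h^\circ-h$ has opposite signs at the two ends. It is continuous except at the junction. There $\rho_*^\circ=O(\varepsilon S)$, so by (b) the jump is $O(\varepsilon S)$. Hence $|h^\circ-h|=O(\varepsilon S)$ at some point. At this point, (4) and (b) give

$$W-W^\circ=2(E-E^\circ)-\kappa S+O(\varepsilon S).$$

Also $t\ge0$ and all $\rho_i^\circ\ge-O(\varepsilon S)$. Increasing $t$ by $O(\varepsilon S)$ therefore reaches the half-line of $\xi^\circ$, where $W^\circ<0$. So $W^\circ\le O(\varepsilon S)$ at our point. Since $W>0$, (7) follows.

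*A common right-hand side.* For $\xi=0$, $\gamma=0$, let $\tau$ be the value of $t$ at which $\rho_*=0$. Let $\tilde q$ be the effective right-hand side there, and put $u=u(\tilde q)$.

On a marked line put $T=\sum_{i\in J}x_i$. By (a), $\rho_*=O(x_y)=O(T)$. Changing $(\xi,\gamma)$ to zero and using (a) and (b), we get $|t-\tau|=O(T)$. It follows that the effective right-hand sides of both $\xi$ and $\xi^\circ$ are $\tilde q+O(\varepsilon T)$.

Suppose $\tilde q_{v_j}\le0$ for some $j$. Take a marked pattern with $\beta_j=1$, and take $\xi^\circ=0$, so that $S=T$. The computation in the proof of Lemma 1(i) now gives $E-E^\circ=O(\varepsilon T)$ everywhere. This contradicts (7). So all $\tilde q_{v_j}$ are positive.

Choose $(z,\alpha)$ by (6), and let $\xi$ be a marked pattern for $(z,\alpha,0)$.

First take $\xi^\circ=0$. Then $S=T$, $v_j^\circ=O(\varepsilon T)$, and $|v_j'-v_j'^{\,\circ}|=O(\|u\|+\varepsilon T)$. Since $v_j\ge0$, we have $E-E^\circ\le O(\|u\|+\varepsilon T)$. By (7), $T=O(\|u\|/\kappa)$ at some point. The same holds at the junction, where $T$ is least. So (a) gives

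$$T=O(\|u\|/\kappa+x_y)\quad\text{along the whole line.} \tag{8}$$

Next let $\xi^\circ$ be the plain pattern with the same $z$. By (b), $v_j'-v_j'^{\,\circ}=O(\varepsilon S)$ for all $j$, and $v_j-v_j^\circ=O(\varepsilon S)$ when $\alpha_j=0$. When $\alpha_j=1$, (6) and (8) give

$$v_j^\circ-v_j\le v_j^\circ\le\big(-\mu\|u\|+O(\varepsilon T)\big)^+=O(\varepsilon x_y),$$

because $\varepsilon$ is small compared with $\kappa\mu$. Hence $E-E^\circ\le O(\varepsilon S)$ everywhere, contradicting (7). ∎

## 4. Size of a characterization

We use the following conventions to build instances. One variable, $u_0$, is always switched on. Rows are written as affine inequalities with rational data. It is understood that constants are multiplied by $u_0$ and that denominators are cleared.

To *require* $F>0$ means to include the cone with the single row $F\le0$ and all switches on. We always require $u_0>0$. All the requirements together have a description of length $O(m+p)$: $z$ is all ones, and $\alpha$ is a unit vector supported on their rows.

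Let $D=2^k$. A *ruler* is a group of $k$ variables $r_0,\dots,r_{k-1}$. Set their switches to the binary digits $a_\ell$ of an integer $0\le a<D$. Their sum then becomes

$$V(a)=\sum_\ell a_\ell r_\ell.$$

The ruler is *exact* if $r_\ell=2^\ell$ for all $\ell$.

**Theorem 1.** *There is a constant $c>0$ such that, for every sufficiently large $n$, there are matrices $M_0,M_1$ of order $n$ and an integer $H\ge2^{cn^2}$ with the following property. For $\lambda=0,1,\dots,2H-1$:*

* *if $\lambda$ is even, every matrix sufficiently close to $M_0+\lambda M_1$ is a Q-matrix;*
* *if $\lambda$ is odd, no matrix sufficiently close to it is a $Q_0$-matrix.*

**Proof.** Put $H=D^k=2^{k^2}$ and $\eta=1/(4k+4)$. The variables are $u_0$, one ruler, and $s_0,\dots,s_k$. Require

$$|r_\ell-2^\ell|<\frac{\eta}{2kH},\qquad |s_j|<2H,\qquad |s_k-\lambda|<\eta,\qquad s_0>\tfrac12. \tag{9}$$

For $0\le j<k$ and $0\le a<D$, put $R_j=s_{j+1}-2D^jV(a)$, and include the two cones

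$$-\tfrac12\le R_j\le2D^j-\tfrac12,\qquad\pm(s_j-R_j)\ge\eta. \tag{10}$$

These use four rows for each $j$. The switches of the ruler are free and the others are on. For exactly one $j$, the vector $\alpha$ selects the first two rows and one of the last two. So the instance has length $O(k)$. The set $Z$ does not depend on $\lambda$, and $A$ is affine in $\lambda$.

Let $\lambda_j$ be the remainder of $\lambda$ modulo $2D^j$. Thus $\lambda_k=\lambda$, and $\lambda_0$ is the parity of $\lambda$.

Let $\lambda$ be odd. Take $u_0=1$, an exact ruler, and $s_j=\lambda_j$. Then (9) holds. Each $R_j$ is an integer congruent to $\lambda$ modulo $2D^j$. If it lies in the interval in (10), it equals $s_j$, and the last inequality fails. So this point is uncovered.

Let $\lambda$ be even. We show that the covering is strict. Suppose $u\ne0$ satisfies the inequalities of no cone strictly. Then all requirements hold as weak inequalities. If $u_0=0$, they force $u=0$. So we may assume $u_0=1$. We claim that

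$$|s_j-\lambda_j|\le(2(k-j)+1)\eta.$$

This is true for $j=k$. Assume it for $j+1$, and choose $a$ with $\lambda_{j+1}=\lambda_j+2D^ja$. The ruler requirements give $2D^j|V(a)-a|\le\eta$. Hence

$$|R_j-\lambda_j|\le2(k-j)\eta<\tfrac12.$$

The first two inequalities in (10) are then strict. So $|s_j-R_j|\le\eta$, which proves the claim. For $j=0$ it gives $|s_0|<\frac12$, contradicting $s_0\ge\frac12$.

Let $M(\lambda)$ be the matrix from Lemma 1. For odd $\lambda$, there is a $q$ that has a negative coordinate in every complementary basis. All complementary sets are bases, by Lemma 1(iii), so this remains true for nearby matrices. The solvability of $MX>0$, $X\ge0$ also persists. Thus no matrix near $M(\lambda)$ is a $Q_0$-matrix.

Choose $\kappa$ so small that $M(\lambda)_\kappa$ stays in this open set for every odd $\lambda$, and that Lemma 2 applies for every even $\lambda$. By Lemma 1(iv), $M(\lambda)_\kappa=M_0+\lambda M_1$. Its order is at most $Ck$ for an absolute constant $C$. Take $k=\lfloor n/C\rfloor$, and use idle gates to make the order $n$. ∎

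**Corollary 1.** *For sufficiently large $n$, every characterization of the Q-matrices or of the $Q_0$-matrices of order $n$ has size at least $2^{cn^2}$. This holds even if the characterization is valid only outside a set of measure zero.*

**Proof.** Choose a small $\Delta$ such that the $2H$ matrices $M_0+\Delta+\lambda M_1$ lie in the neighborhoods given by Theorem 1 and avoid the exceptional set. For each even $\lambda$, some $P_i$ has different signs at $\lambda$ and $\lambda+1$. Its restriction to this line is then a nonzero polynomial with a root in $[\lambda,\lambda+1]$. These $H$ intervals are disjoint, so $\sum_i\deg P_i\ge H$. ∎

For $n\le3$, it is enough to try a fixed number of vectors $q$ constructed from $M$ [11]. Corollary 1 limits any extension of this approach.

**Corollary 2.** *Let $q^1(M),\dots,q^s(M)$ be vectors whose components are polynomials of degree at most $d$ in the entries of $M$. Suppose that almost every $M$ is a Q-matrix iff (1) is solvable for these $s$ vectors. Then $s(d+1)\ge2^{\Omega(n^2)}$.*

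**Proof.** For almost every $M$, all complementary sets are bases. By Cramer's rule, solvability for one test vector is then determined by the signs of $(n+1)2^n$ polynomials of degree at most $n+d$. Apply Corollary 1. ∎

## 5. Q-matrix testing

An algorithm need not examine every polynomial in a characterization, so a bound on time needs a separate argument. The *exponential time hypothesis* says that, for some $\delta>0$, 3-satisfiability with $N$ variables cannot be decided in time $O(2^{\delta N})$. By the sparsification lemma [14], the same is then true, with another $\delta>0$, for formulas with at most $N$ variables and at most $N$ clauses.

**Theorem 2.** *Under the exponential time hypothesis, there is a constant $c'>0$ such that no algorithm recognizes Q-matrices, or $Q_0$-matrices, of order $n$ in time $O(2^{c'n^2})$. This holds even for integer matrices with entries $O(n)$ and no singular principal submatrix.*

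**Proof.** By padding, we may take a formula with $k^2$ variables and $k^2$ clauses, each with three literals. Repetitions are allowed. Divide the variables into $k$ blocks of $k$. An assignment is then a list of $k$ integers in $\{0,\dots,D-1\}$, whose binary digits are the truth values.

The instance has variables $u_0$, $s_1,\dots,s_k$, $\omega_1,\dots,\omega_{k+3}$, and three rulers with sums $V_1,V_2,V_3$. Write $\omega=\omega_{k+3}$. Require $2\omega_1<1$ and $2\omega_{i+1}<\omega_i$. For each ruler require

$$|r_0-1|<\omega,\qquad|r_\ell-2r_{\ell-1}|<\omega.$$

These conditions give $\omega<2^{-k-3}$ and $|r_\ell-2^\ell|<2^{\ell+1}\omega$. Hence

$$|V_\nu(a)-a|<\tfrac14\qquad(\nu=1,2,3;\ 0\le a<D). \tag{11}$$

Also require $-\frac12<s_j<V_1(D-1)+\frac14$.

Consider a clause whose literals lie in blocks $j_1,j_2,j_3$. Let $a^1,a^2,a^3$ be any integers in $\{0,\dots,D-1\}$ such that the value $a^\nu$ for block $j_\nu$ falsifies the $\nu$th literal. For every such choice include the cone

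$$|s_{j_\nu}-V_\nu(a^\nu)|\le\tfrac34,\qquad\nu=1,2,3. \tag{12}$$

These cones use two rows for each pair $(\nu,j)$, so $6k$ rows in all.

Suppose the formula is satisfiable. Take $u_0=1$, $\omega_i=3^{-i}$, exact rulers, and let the $s_j$ be the integers of a satisfying assignment. All requirements hold. Membership in (12) would force $a^\nu=s_{j_\nu}$ and so falsify a clause. Thus this point is uncovered.

Conversely, take an uncovered point with $u_0=1$. Round each $s_j$ to a nearest integer, which lies in $\{0,\dots,D-1\}$. If the resulting assignment falsified a clause, (11) would put the point in one of the cones (12). So the formula is satisfiable.

It remains to describe the cones (12) in length $O(k)$. Arrange the clauses in a $k\times k$ array, and select one by two unit vectors $\pi,\pi'\in\{0,1\}^k$. Let $(T_{bb'})$ be a table with entries in $\{0,\dots,k\}$, and let $F$ be a linear form with values in the same range. The $2k$ inequalities

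$$\Big|F-\sum_{b'}T_{bb'}\pi'_{b'}\Big|\le k(1-\pi_b),\qquad b=1,\dots,k, \tag{13}$$

say exactly that $F$ equals the selected entry.

For each $\nu$, introduce a unit vector $\sigma$ for the block of the $\nu$th literal, a unit vector $\sigma'$ for its position in the block, and a bit $\phi$ for its falsifying value. Determine $\sum_jj\sigma_j$, $\sum_\ell\ell\sigma'_\ell$ and $\phi$ by three systems (13). Select the two rows for $(\nu,j)$ iff $\sigma_j=1$. Constrain the switches of the $\nu$th ruler by $|a^\nu_\ell-\phi|\le1-\sigma'_\ell$. All other switches are on, and no other rows are selected.

The whole instance has length $O(k)$ and data $O(k)$. Lemma 1 gives, in polynomial time, a matrix of order $\Theta(k)$ with entries $O(k)$ and odd principal minors. It is a Q-matrix, or equivalently a $Q_0$-matrix, iff the formula is unsatisfiable. ∎

The same construction has a geometric consequence that needs no hypothesis.

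**Corollary 3.** *For matrices of order $n$, the set of $q$ for which (1) has no solution can have $2^{\Omega(n^2)}$ connected components.*

**Proof.** Use the formula saying that the lowest digit of every block is zero. At an uncovered point, (11) and (12) keep $s_j/u_0$ at distance more than $\frac12$ from every odd integer in $\{0,\dots,D-1\}$. So it is at distance less than $\frac12$ from a unique even one. By Lemma 1(i), this list of $k$ even integers is a locally constant function on the set of unsolvable $q$. By Lemma 1(ii), it takes all $2^{k(k-1)}$ possible values. ∎

## 6. Upper bounds

The matching upper bounds follow from a standard argument with hyperplane arrangements. Other finite tests are in [9,18].

**Theorem 3.** *The Q-matrices and the $Q_0$-matrices of order $n$ have characterizations of size $2^{O(n^2)}$. For rational input of length $L$, both classes can be recognized in time $2^{O(n^2)}L^{O(1)}$. The set of $q$ for which (1) has no solution has $2^{O(n^2)}$ connected components.*

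**Proof.** The linear constraints of (1) are feasible iff $C^{-1}q\ge0$ for some basis $C$ of $(I,-M)$. By Carathéodory's theorem, (1) is solvable iff such a basis can be chosen so that the positive components of $C^{-1}q$ include no pair $w_j,X_j$.

For each set $S$ of $n-1$ columns of $(I,-M)$, define a vector $\nu_S$ by $\nu_S^{\mathrm T}q=\det(S,q)$. There are at most $4^n$ such vectors. They span $\mathbf R^n$, and their components have degree less than $n$ in the entries of $M$. By Cramer's rule, feasibility and solvability depend only on the signs of the maximal minors of $(I,-M)$ and on the sign vector $(\operatorname{sign}\nu_S^{\mathrm T}q)_S$.

For a spanning list of vectors in $\mathbf R^n$, the signs of the $n\times n$ determinants determine the set of all sign vectors that occur as $q$ varies [3, Chapter 3]. So these determinants, together with the maximal minors of $(I,-M)$, characterize both classes. There are at most $4^{n^2}+4^n$ of them, each of degree at most $n^2$.

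An arrangement of $N$ hyperplanes in $\mathbf R^n$ has at most $(2N+1)^n$ sign vectors. They can be listed by adding one hyperplane at a time and testing each extension by linear programming. With $N\le4^n$, this gives the time bound. The points with a given sign vector form a convex set, which gives the bound on components. ∎

## 7. Some open problems

The constants in our upper and lower exponents are far apart. It is not known whether the logarithm of the least size of a characterization, divided by $n^2$, has a limit.

Corollary 1 bounds the sum of the degrees, and does not exclude a few polynomials of very high degree. Theorem 2 excludes a fast test of any kind, but only under a hypothesis. Its matrices have entries that grow with $n$, and we do not know whether it holds for entries bounded by a constant.

Finally, our matrices are far from symmetric. For symmetric $M$, problem (1) gives the first-order optimality conditions of a quadratic program over the nonnegative orthant. We do not know whether symmetric Q-matrices have a characterization of size $2^{O(n)}$.
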